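# On the Identifiability of Multidimensional Causal Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction of a causal model groups its variables, so abstract variables are vectors. Existing theorems that recover a whole latent causal model from counterfactual pairs require scalars. We give a necessary and sufficient condition for identifying a smooth invertible model, with variables of any dimensions, from independently randomized perfect interventions on unknown subsets. The result allows hidden confounding and assumes no faithfulness. It implies that a design can identify all models with $n$ variables of dimension $d$ exactly when, for each ordered pair of variables, at least $d$ interventions hit the first and miss the second. These designs are a classical family of error-correcting codes, and the optimal number of interventions is $\Theta(d+\log n)$. Below this threshold, for separating designs and generic mechanisms, we determine the finest identifiable abstraction and show that the true graph is the unique sparsest one.

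## 1 INTRODUCTION

Causal representation learning seeks to recover latent variables, and the causal model relating them, from a nonlinear mixture. One source of information is the counterfactual pair, in which a system is observed before and after an unknown intervention. Brehmer et al. (2022) proved that such pairs identify the model if every variable is a real scalar and is intervened on alone. Li et al. (2025) allowed interventions on arbitrary subsets and asked which *abstraction* of the model remains identifiable. They proposed the quotient generated by the non-descendant sets of the targets.

The nodes of an abstraction are groups of variables, so this question requires a theory of vector-valued nodes. So do applications in which one variable is a position, a colour or a block of activations. The scalar proofs do not extend. A positive density on the line has no continuous symmetries, but a density on the plane has many, and they can mix one variable into another without changing the data. This is why the second theorem of Li et al. is restricted to scalars. Example 3.2 shows that the same symmetries contradict their first theorem for vector-valued nodes.

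The strongest result we know for paired data is due to Cao et al. (2026). For scalar variables with independent noises, under a faithfulness condition, they show that $\lceil\log_2(n+1)\rceil$ labelled interventions are necessary and sufficient. Logarithmic designs are also known for observed variables (Eberhardt et al., 2005; Hyttinen et al., 2013) and for linear latent models (Lee et al., 2026).

Multidimensional variables have been treated with more supervision. Lippe et al. (2022) recover their intervention-dependent parts from time series with observed targets. Wendong et al. (2023) identify blocks from unpaired data when the graph and targets are known, using $d+1$ interventions for each non-root block of dimension $d$.

We give what is, to our knowledge, the first exact identifiability criterion for multidimensional variables from counterfactual pairs. The graph, the targets, the number of variables and their dimensions are all unknown. The criterion shows that multi-node interventions are an advantage. Unlabelled single-node interventions never identify a model with two vector-valued nodes. In any fixed dimension, $(1+o(1))\log_2 n$ unlabelled multi-node interventions identify every model.

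Section 2 defines the model. Section 3 states the results and outlines the arguments, and Section 4 discusses uses and limitations. Complete proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 DATA GENERATING PROCESS

Throughout, smooth means $C^\infty$. Let $\mathcal G$ be a directed acyclic graph on a set $V$ of $n$ nodes. Node $i$ carries a variable $z_i$ and a noise $\varepsilon_i$, both in $\mathbb R^{d_i}$ with $d_i\ge1$, and

$$z_i=f_i(z_{\mathrm{pa}(i)},\varepsilon_i).$$

Each $f_i$ is smooth and depends on each of its parents. As in Brehmer et al., it is a diffeomorphism in $\varepsilon_i$ for every parent value. Thus $z$ and $\varepsilon$ determine each other smoothly. For $j\ne i$, the edge $j\to i$ is present exactly when $\varepsilon_i$, as a function of $z$, depends on $z_j$.

The observation is $x=g(z,u)$, where $g$ is a diffeomorphism onto a manifold $\mathcal X$. The nuisance $u\in\mathbb R^s$, $s\ge0$, holds whatever detail the causal variables discard. We regard $z$, $\varepsilon$ and $u$ as functions on $\mathcal X$, and a tilde denotes evaluation at a second point $\tilde x$.

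There are $m$ interventions. Intervention $a\in[m]$ has a target $S_a\subseteq V$, a smooth positive *replacement density* $q_a$ for $z_{S_a}$, and a label. A pair is generated as follows.

1. Draw $x$ from any positive density. The noises may therefore be confounded.
2. Choose intervention $a$ with probability $\pi_a(x)>0$.
3. Given $(x,a)$, draw $\tilde z_{S_a}\sim q_a$, and set $\tilde z_j=f_j(\tilde z_{\mathrm{pa}(j)},\varepsilon_j)$ for $j\notin S_a$. The latter equation says that $\tilde\varepsilon_j=\varepsilon_j$.
4. Draw $\tilde u$ from any positive conditional density given $(x,a,\tilde z)$, and set $\tilde x=g(\tilde z,\tilde u)$.

We observe $x$, $\tilde x$ and the label. Labels are only required to distinguish interventions that have the same target. If the targets are distinct, all labels may be equal, which gives the unlabelled mixture of Li et al.

The list of targets is the *design*. The *signature* of node $i$ is

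$$c(i)=\{a:i\in S_a\}.$$

The hypothesis class $\Theta$ consists of all such models on $\mathcal X$ whose signatures are pairwise distinct and different from $[m]$. Thus coordinates that are always targeted together count as one variable. A model with repeated signatures takes this form after merging nodes, provided that the merged graph is acyclic. We exclude the signature $[m]$ because it is shared with the nuisance.

The ground truth $\theta^\star\in\Theta$ has $n\ge2$ nodes, and its interventions are independently randomized:

$$q_a=\prod_{i\in S_a}q_{ia}.\tag{1}$$

The factor $q_{ia}$ may vary with $a$. Other members of $\Theta$ need not satisfy (1). Unmarked symbols refer to $\theta^\star$, and primed symbols to a second model $\theta'$. We call $\theta'$ *consistent* if it has the same observable distribution as $\theta^\star$.

### 2.2 IDENTIFIABILITY UP TO EQUIVALENCE

We use the notion of isomorphism of Brehmer et al.

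**Definition 2.1.** Two models are *isomorphic* if, after a relabelling of nodes, $z_i'=h_i(z_i)$ and $\varepsilon_i'=\psi_i(\varepsilon_i)$ on $\mathcal X$ for diffeomorphisms $h_i,\psi_i$. The model $\theta^\star$ is *identifiable* if every consistent $\theta'\in\Theta$ is isomorphic to it.

Isomorphic models have the same graph, and the same mechanisms up to these changes of coordinates.

### 2.3 IDENTIFIABILITY UP TO ABSTRACTION

**Definition 2.2.** A block $B\subseteq V$ is *identifiable* if every consistent $\theta'\in\Theta$ has a set of nodes $B'$ with $z'_{B'}=h(z_B)$ for a diffeomorphism $h$. The abstraction given by a partition $\mathcal P$ of $V$ is identifiable if all its blocks are.

These are equalities of functions on $\mathcal X$, which are stronger than the equalities in distribution used by Li et al. The graph of the abstraction is the quotient $\mathcal G/\mathcal P$. It has an edge between two distinct blocks when $\mathcal G$ has an edge from the first to the second.

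## 3 IDENTIFIABILITY RESULTS

### 3.1 PRELIMINARIES

**Separating designs.** A design is *separating* if $c(i)\setminus c(j)\neq\emptyset$ for all ordered pairs $i\ne j$. Such set systems are also called completely separating.

**Rigid families.** A finite family of smooth positive probability densities on $\mathbb R^d$ is *flexible* if some nonconstant smooth path of diffeomorphisms $(\sigma_t)_{t\in[0,1]}$, with $\sigma_0=\mathrm{id}$, preserves every one of these laws. Otherwise it is *rigid*. The empty family is flexible. This extends the distributional asymmetry of Li et al. (2025, Appendix B) from one law to several.

**Leaks.** For $i\ne j$, collect the laws that node $i$ receives while $j$ is not targeted:

$$\mathcal Q_{ij}=\{q_{ia}:a\in c(i)\setminus c(j)\}.$$

We say that $j$ *leaks into* $i$, written $j\rightsquigarrow i$, if $j$ is not a descendant of $i$ and $\mathcal Q_{ij}$ is flexible.

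**Visible edges.** Under intervention $a\in c(i)$, the density of $\tilde\varepsilon_i$ given $\tilde z_{\mathrm{pa}(i)}=w$ is

$$r_{ia}(y\mid w)=q_{ia}(f_i(w,y))\,|\det\partial_yf_i(w,y)|.$$

An edge $j\to i$ is *visible* if $r_{ia}$ depends on $w_j$ for some $a\in c(i)\setminus c(j)$. The model is *responsive* if, for all $i$ and $a\in c(i)$, the partial derivatives of $r_{ia}(\cdot\mid w)$ in the coordinates of $w$ are linearly independent functions for a dense set of $w$.

Under a separating design, all edges of a responsive model are visible. Responsiveness is generic (Lemma B.5). Only Theorems 3.4 and 3.5 assume these conditions.

### 3.2 MAIN RESULTS

#### 3.2.1 IDENTIFIABLE MODELS

**Theorem 3.1.** *The model $\theta^\star$ is identifiable if and only if its design is separating and it has no leaks.*

The next theorem makes this criterion explicit.

**Theorem 3.2.** *Let $q_1,\dots,q_k$ be smooth positive probability densities on $\mathbb R^d$, with $k\ge1$. Put*

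$$\ell=\big(\log(q_2/q_1),\dots,\log(q_k/q_1)\big),$$

*and let $U_r$ be the interior of the set where $D\ell$ has rank $r$. The family is rigid if and only if both of the following hold:*

1. *$U_r$ is empty for all $r\le d-2$;*
2. *no connected component of a level set of $\ell|_{U_{d-1}}$ is a circle.*

In particular, fewer than $d$ laws are always flexible. Exactly $d$ laws can be rigid: for Gaussians with a common covariance and affinely independent means, the level sets are straight lines. When $d=1$, every nonempty family is rigid, because the line contains no circle.

#### 3.2.2 IDENTIFYING DESIGNS

**Theorem 3.3.** *Fix $n\ge2$ nodes, their dimensions and a design, and consider the condition*

$$|c(i)\setminus c(j)|\ \ge\ d_i\qquad\text{for all }i\ne j.\tag{2}$$

*(a) Suppose (2) holds. Let $q_{ia}=\mathcal N(\mu_{ia},I)$, where for each $i$ any $d_i$ of the means are affinely independent. Then every model with these interventions is identifiable, whatever its graph, mechanisms, confounding and mixing.*

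*(b) Suppose (2) fails for a pair $(i,j)$. Then, for any choice of the laws in (1), no model in which $j$ is a non-descendant of $i$ is identifiable. There is a consistent model with the same nodes and targets in which $z_i'$ depends on $z_j$.*

*(c) Let $m^\star(n,d)$ be the least number of interventions for which (2) can hold with all $d_i=d$. Then*

$$\max\{2d,\ \log_2n\}\ \le\ m^\star(n,d)\ \le\ \max\{8d,\ \lceil64\ln n\rceil\}.$$

*For fixed $d$ and $n\to\infty$,*

$$m^\star(n,d)=\log_2n+\left(d-\tfrac12\right)\log_2\log_2n+O_d(1),$$

*and this asymptotic is attained with distinct targets, hence without labels.*

When all $d_i=d$, condition (2) is the classical condition for the signatures to form a binary code that corrects $d-1$ errors and detects all unidirectional errors (Bose and Rao, 1982). Part (c) follows from standard estimates for such codes.

**Example 3.1.** Take four variables in $\mathbb R^2$. With the four singleton targets, no model is identifiable. With the six two-element targets, $|c(i)\setminus c(j)|=2$. Every model is then identifiable from unlabelled pairs if the replacements are unit Gaussians with distinct means.

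#### 3.2.3 THE FINEST IDENTIFIABLE ABSTRACTION

**Theorem 3.4.** *Suppose the design is separating and all edges are visible.*

*(a) A block $B$ is identifiable if and only if no node outside $B$ leaks into a node of $B$.*

*(b) The finest identifiable abstraction is the partition $\mathcal P$ into connected components of the leak relation, with directions ignored. Its mechanisms and its graph $\mathcal G/\mathcal P$ are also identified.*

*(c) If $\Theta$ is restricted to models satisfying (1), then (a) and (b) hold with $\mathcal Q_i=\{q_{ia}:a\in c(i)\}$ in place of $\mathcal Q_{ij}$ in the definition of a leak.*

If $\mathcal G/\mathcal P$ has cycles, its condensation gives the finest acyclic identifiable abstraction.

**Example 3.2.** Let $z_1\sim\mathcal N(0,1)$ and $z_2\sim\mathcal N(v,I_2)$ be independent, with $v\ne0$ and no edges. Use the targets $\{1\}$ and $\{2\}$ with standard Gaussian replacements. Then $1\rightsquigarrow2$. Explicitly, let $R_t$ be the rotation by angle $t$, as in Appendix B of Li et al. The variables $z_1'=z_1$ and $z_2'=R_{z_1}z_2$ form a consistent model that is faithful to the graph $1\to2$.

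Both models satisfy the assumptions of Theorem 3.1 of Li et al. That theorem would give a surjective graph homomorphism from $1\to2$ onto two isolated nodes, and there is none.

Li et al. motivate abstraction by parsimony. Preferring sparse graphs does recover more.

**Theorem 3.5.** *Suppose the design is separating and the model is responsive. After a relabelling of nodes, the graph of every consistent model contains $\mathcal G$. If $\Theta$ is restricted to consistent models with the fewest edges, Theorem 3.4(a,b) holds with only those leaks $j\rightsquigarrow i$ for which $j$ is a parent of $i$ and of every child of $i$.*

The last condition is the *surrounding* relation of Varıcı et al. (2023) and Jin and Syrgkanis (2023).

**Example 3.3.** Take a responsive chain $1\to2\to3$ with all dimensions at least two and one singleton intervention per node. Only the one-block abstraction is identifiable in $\Theta$. Among the sparsest models, the graph, $z_1$ and $z_2$ are identifiable, but $z_3$ is not.

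### 3.3 PROOF OUTLINES

**Recovering the noise.** Each intervention concentrates the pairs on the submanifold where its untargeted noises agree. We recover these submanifolds from the mixture. Under a separating design, they determine each noise variable. This builds on the invariance arguments of von Kügelgen et al. (2021), Brehmer et al. and Li et al.

**Recovering an order.** An untargeted sink has no influence on the response of the targeted nodes. Removing sinks one at a time shows that every topological order of a consistent model is also one of $\mathcal G$. Cao et al. use a related sink test for scalars.

**Classifying consistent models.** With a common order, $z_i'$ is a diffeomorphic image of $z_i$, and the diffeomorphism may depend on earlier variables. As $z_j'$ varies, the image of each law in $\mathcal Q_{ij}$ must stay fixed. We show that this constraint is both necessary and sufficient.

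**Deciding rigidity.** A symmetry preserves likelihood ratios, so a path of symmetries moves points within the level sets of $\ell$. Level sets of dimension at least two, and circles, support volume-preserving flows. On open curves, Poincaré recurrence rules out any motion.

### 3.4 DISCUSSION

The costs of dimension and of the number of variables add. By (2), a single-node design needs $nd$ interventions to identify all models, whereas $O(d+\log n)$ overlapping ones suffice. The dimension threshold is also present if the learner knows (1). By Theorem 3.4(c), a variable with a non-descendant must then still be targeted at least $d_i$ times.

Generically, the graph is cheaper than the variables. Theorem 3.5 needs only a separating design, so $O(\log n)$ interventions determine the sparsest graph in every dimension.

For $d=1$, our count exceeds that of Cao et al. by about $\frac12\log_2\log_2n$. Their hypothesis class has independent noises and replacements, which lets them use nested signatures. Theorem 3.1 shows that nested signatures never suffice in $\Theta$.

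## 4 DOWNSTREAM APPLICATIONS AND LIMITATIONS

Theorem 3.3 gives a rule for choosing augmentations, simulator resets or activation patches. Targets should be chosen from a code, and a variable's replacement law should change from one target to the next. The rule needs no knowledge of the graph or the mechanisms. Once the model is identified, so are the latent counterfactuals of perfect interventions that were never performed.

The results concern population distributions, and we give no finite-sample estimator. They assume invertible mechanisms, exact reuse of untargeted noise, and (1) for the true model. Models whose equal-signature nodes cannot be merged without creating a cycle lie outside $\Theta$. For designs with strictly nested signatures we prove non-identifiability, but do not determine the finest abstraction.

## 5 CONCLUSION

Whether counterfactual pairs identify a multidimensional causal model depends on the symmetries of the laws that one variable receives while another is left alone. We determined when such symmetries exist. This yields an exact identifiability criterion, the optimal designs, and the finest identifiable abstraction under separating designs.

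# APPENDIX

## A DISTRIBUTIONAL RIGIDITY

Measure-preserving maps are a classical obstruction to identifiability (Hyvärinen and Pajunen, 1999). The case of full rank below corresponds to the discrepancy condition of Wendong et al. (2023).

**Proof of Theorem 3.2.**

**Necessity.** It suffices to find a nonzero, closed, compactly supported $(d-1)$-form $\omega$ with $\mathrm d\ell_b\wedge\omega=0$ for every component $\ell_b$ of $\ell$. To see this, let $\Omega$ be the volume form with density $q_1$, and define a vector field $\xi$ by $\iota_\xi\Omega=\omega$. Then

$$\mathcal L_\xi\Omega=\mathrm d\omega=0,\qquad(\xi\ell_b)\,\Omega=\mathrm d\ell_b\wedge\omega=0.$$

The flow of $\xi$ is complete and nonconstant. It preserves $\Omega$ and $\ell$, hence every law in the family.

Suppose $U_r\ne\emptyset$ for some $r\le d-2$. By the constant rank theorem, there is a chart $y$ in which $\ell$ depends only on $y_1,\dots,y_r$. For a nonzero bump function $\chi$ supported in the chart, take

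$$\omega=\mathrm d\chi\wedge\mathrm dy_1\wedge\dots\wedge\mathrm dy_{d-2}.$$

Suppose instead that a level set of $\ell|_{U_{d-1}}$ has a circle $C$ as a component. By the constant rank theorem, the image of $D\ell$ is locally constant along $C$, hence constant. Compose $\ell$ with a linear map to $\mathbb R^{d-1}$ that is injective on this image, and call the result $\lambda$. On a neighbourhood $W_0\subseteq U_{d-1}$ of $C$, the map $\lambda$ is a submersion. There, each $\mathrm d\ell_b$ lies in the span of $\mathrm d\lambda_1,\dots,\mathrm d\lambda_{d-1}$.

Let $p$ be the value of $\lambda$ on $C$. The circle is a compact component of the embedded curve $\lambda^{-1}(p)\cap W_0$. It therefore has an open neighbourhood $W$, with compact closure in $W_0$, such that $p\notin\lambda(\partial W)$. Choose a smooth $\chi$ with $\chi(p)=1$ that vanishes near $\lambda(\partial W)$. Take

$$\omega=\chi(\lambda)\,\mathrm d\lambda_1\wedge\dots\wedge\mathrm d\lambda_{d-1}$$

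on $W$, extended by zero. In both cases $\omega$ has the required properties.

**Sufficiency.** Every nonempty open set contains an open set on which the rank is constant, namely the subset where it is largest. Condition 1 therefore makes $U_{d-1}\cup U_d$ dense.

Let $(\sigma_t)$ preserve the family, with $\sigma_0=\mathrm{id}$. Then $\ell\circ\sigma_t=\ell$, so $\sigma_t$ preserves each $U_r$. For $y\in U_r$, the path $t\mapsto\sigma_t(y)$ stays in one component of a level set of $\ell|_{U_r}$. On $U_d$ these components are points, so $\sigma_t$ is the identity there.

On $U_{d-1}$, condition 2 makes each component an embedded copy of $\mathbb R$. On such a copy, $\sigma_t$ is injective and is joined to the identity through injective maps, so it is increasing. Its forward orbits are therefore monotone, and an orbit can return arbitrarily close to its starting point only if that point is fixed.

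Since $\sigma_t$ preserves the probability density $q_1>0$, Poincaré's recurrence theorem says that almost every orbit does return in this way. Thus $\sigma_t$ fixes almost every point of $U_{d-1}$. By continuity it is the identity on $\mathbb R^d$. ∎

## B PROOFS

Given $a$, both $x$ and $\tilde x$ have positive densities. We use the following consequence of Fubini's theorem without further comment. If a jointly continuous conditional density agrees almost everywhere with a conditional law that ignores some conditioning coordinate, then it ignores that coordinate everywhere.

### B.1 NOISE AND ORDER

**Lemma B.1.** *Suppose the design is separating and $\theta'\in\Theta$ is consistent. After relabelling, the two models have the same nodes, dimensions and targets, and the same joint law of $(x,\tilde x,a)$. Moreover, $\varepsilon_i'=\psi_i(\varepsilon_i)$ for diffeomorphisms $\psi_i$.*

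*Proof.* **Separating the mixture.** Let $P_a$ be the subprobability law of $(x,\tilde x)$ on the event that $a$ is chosen. For fixed $x$, the map from $\tilde z_{S_a}$ to $\tilde\varepsilon_{S_a}$ is a triangular diffeomorphism. Hence $P_a$ is equivalent to volume on

$$M_a=\{(x,\tilde x):\tilde\varepsilon_j=\varepsilon_j\text{ for all }j\notin S_a\}.$$

Fix a label and consider only the interventions carrying it. In the coordinates $(\varepsilon,u,\tilde\varepsilon,\tilde u)$, their sets $M_a$ are distinct linear subspaces. The corresponding sets $M_b'$ of $\theta'$ are distinct closed connected embedded submanifolds.

Fix $k$. Take the union of all $k$-dimensional sets in the two lists, and remove all sets of smaller dimension. In either model, the restriction of the observed law to this set is the sum of its $k$-dimensional components. These two sums are therefore equal, and so are their supports. Hence each $k$-dimensional $M_b'$ is covered by the $k$-dimensional $M_a$.

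For each such $a$, let $F_a$ be the closure of the interior of $M_a\cap M_b'$, both taken in $M_b'$. The interiors of a finite closed cover have dense union, so the $F_a$ cover $M_b'$. By continuity, $M_b'$ and $M_a$ have the same tangent space throughout $F_a$. Distinct linear subspaces have distinct tangent spaces, so the $F_a$ are disjoint.

Connectedness now gives $M_b'\subseteq M_a$ for one $a$. Since $M_b'$ is open and closed in $M_a$, they are equal. By symmetry, this matches the two lists bijectively. Distinct subspaces of equal dimension meet in a null set, so $P_b'=P_a$.

**Matching the nodes.** Fix $x$, and let $D_a$ be the tangent space at $x$ of $\{\tilde x:(x,\tilde x)\in M_a\}$. For $A\subseteq[m]$,

$$\dim\bigcap_{a\in A}D_a=s+\sum_{i:\,c(i)\supseteq A}d_i,$$

where the empty intersection is the whole tangent space. The same formula holds for $\theta'$. Möbius inversion determines the total dimension carrying each signature, with the nuisance counted at $[m]$. As both models lie in $\Theta$, their nodes match in signature and dimension.

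**Matching the noise.** Let $j\ne i$ and choose $a\in c(j)\setminus c(i)$. Two points that differ only in $(\varepsilon_j,u)$ form a pair in $M_a=M_a'$, so they have the same $\varepsilon_i'$. This holds for all $j\ne i$, so $\varepsilon_i'$ is a smooth function of $\varepsilon_i$ alone. The symmetric argument supplies the inverse. ∎

From now on we reparametrize the noise of $\theta'$ so that $\varepsilon'=\varepsilon$. This changes neither its variables nor its graph.

**Lemma B.2.** *If in addition all edges of $\mathcal G$ are visible, every topological order of $\mathcal G'$ is a topological order of $\mathcal G$.*

*Proof.* We show by downward induction that every initial segment $A$ of the order contains all its $\mathcal G$-ancestors. This holds for $A=V$. Suppose it holds for $A$, and let $j$ be the last element of $A$. We must show that $j$ has no $\mathcal G$-child in $A$.

Let $a\notin c(j)$. In $\theta^\star$, the conditional density of $\tilde\varepsilon_{A\cap S_a}$ given $(x,a)$ is

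$$\prod_{i\in A\cap S_a}r_{ia}(\tilde\varepsilon_i\mid\tilde z_{\mathrm{pa}(i)}),\tag{3}$$

viewed as a function of $\tilde\varepsilon_{A\cap S_a}$ and $\varepsilon_{A\setminus S_a}$.

In $\theta'$, the set $A\setminus\{j\}$ is an initial segment containing $A\cap S_a$. So $\tilde\varepsilon_{A\cap S_a}$ is a function of the replacement $\tilde z'_{S_a}$ and of the untargeted noises in $A\setminus\{j\}$. Hence (3) does not depend on $\varepsilon_j$. Its factors are its successive conditional densities in a topological order of $\mathcal G$, so none of them depends on $\varepsilon_j$.

Suppose $j$ has a child in $A$, and let $i$ be the first such child in a topological order of $\mathcal G$. No other parent of $i$ descends from $j$, since a path from $j$ to that parent would pass through an earlier child in $A$. Varying $\varepsilon_j$ alone therefore moves $z_j$ over its whole range while fixing the other parents of $i$.

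It follows that $r_{ia}(\cdot\mid w)$ does not depend on $w_j$ for any $a\in c(i)\setminus c(j)$. This contradicts visibility. ∎

### B.2 ALL CONSISTENT MODELS

Fix a topological order of $\mathcal G$. A *twist* is a change of variables defined recursively by

$$z_i'=\tau_i(z'_{<i})(z_i),$$

where $\tau_i(w)$ is a smooth family of diffeomorphisms of $\mathbb R^{d_i}$ such that

$$\tau_i(w)_*\,q_{ia}\ \text{ does not depend on }w_j\qquad\text{whenever }j<i\text{ and }a\in c(i)\setminus c(j).\tag{4}$$

**Proposition B.3.** *For any design, every twist defines a consistent model with the same nodes, targets and noises. If the design is separating and all edges are visible, the variables of every consistent $\theta'\in\Theta$ arise from a twist.*

*Proof.* A twist is a triangular diffeomorphism, so a value $w$ of $z'_{<i}$ determines $z_{\mathrm{pa}(i)}$. Define

$$f_i'(w,\cdot)=\tau_i(w)\circ f_i(z_{\mathrm{pa}(i)}(w),\cdot),\tag{5}$$

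and let $\mathcal G'$ record the dependencies of these mechanisms. Keep $u$ and the random triple $(x,\tilde x,a)$. Untargeted noises are still preserved, so only the replacement step needs checking.

For $i\in S_a$, assumption (1) makes $\tilde z_i$ independent of $(x,\tilde z_{<i})$ given $a$. Therefore

$$\mathrm{Law}(\tilde z_i'\mid x,a,\tilde z'_{<i})=\tau_i(\tilde z'_{<i})_*\,q_{ia}.\tag{6}$$

By (4), this depends only on earlier coordinates in $S_a$. The product of these densities over $i\in S_a$ is a smooth positive density for $\tilde z'_{S_a}$ that does not depend on $x$. This proves the first claim.

Now let $\theta'$ be consistent. By Lemmas B.1 and B.2, the two models share their noises and a topological order. Both $z_{<i}$ and $z'_{<i}$ are diffeomorphic functions of $\varepsilon_{<i}$. So (5) defines a smooth family $\tau_i$ with $z_i'=\tau_i(z'_{<i})(z_i)$, and (6) holds as before.

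In $\theta'$, the vector $\tilde z'_{<i}$ is a function of $x$ and of the replacements at earlier nodes of $S_a$. The whole replacement is independent of $x$ given $a$. So the left side of (6) depends only on those earlier replacements, which is (4). ∎

**Corollary B.4.** *(a) In any twist, $\tau_i(w)$ can depend on $w_j$ only if $j\rightsquigarrow i$.*

*(b) If $j\rightsquigarrow i$, some twist leaves all variables other than $z_i$ unchanged and makes $z_i'$ a function of $(z_i,z_j)$ that depends on $z_j$.*

*Proof.* (a) Let $j<i$, so that $j$ is not a descendant of $i$. Along a segment $w^t$ on which only $w_j$ varies, (4) shows that $\tau_i(w^0)^{-1}\circ\tau_i(w^t)$ preserves every law in $\mathcal Q_{ij}$. If this family is rigid, the path is constant.

(b) Choose a topological order with $j<i$, a path $(\sigma_t)$ witnessing flexibility, and a smooth surjection $\beta:\mathbb R^{d_j}\to[0,1]$. Put $\tau_i(w)=\sigma_{\beta(w_j)}$ and let all other $\tau_k$ be the identity. Then (4) holds. ∎

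### B.3 THE MAIN THEOREMS

**Proof of Theorem 3.1.** Suppose the design is separating and there are no leaks. For every edge $j\to i$, the family $\mathcal Q_{ij}$ is then rigid.

If the edge were invisible, $f_i(w^t,\cdot)\circ f_i(w^0,\cdot)^{-1}$ would preserve every law in $\mathcal Q_{ij}$ along each segment on which only $w_j$ varies. Rigidity would make $f_i$ independent of its parent $j$, a contradiction. So all edges are visible. By Proposition B.3 and Corollary B.4(a), every consistent model has $z_i'=\tau_i(z_i)$ with fixed diffeomorphisms $\tau_i$. Together with Lemma B.1, this is an isomorphism.

Conversely, a leak gives a non-isomorphic consistent model by Corollary B.4(b). It remains to treat a design with $c(i)\subseteq c(j)$ for some $i\ne j$. Then $\mathcal Q_{ij}$ is empty, so $j\rightsquigarrow i$ unless $j$ descends from $i$.

If $j$ descends from $i$, keep all the variables and set $\varepsilon_j'=\varepsilon_j+\gamma(\varepsilon_i)$ for a smooth nonconstant $\gamma$. The new mechanism of $j$ involves only its old parents, $i$ and the parents of $i$, so the graph stays acyclic. Every intervention that misses $j$ also misses $i$, and therefore preserves $\varepsilon_j'$. This model is consistent. It is not isomorphic to $\theta^\star$, since $\varepsilon_j'$ depends on two of the original noises. ∎

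**Proof of Theorem 3.3.** (a) The design is separating. Each $\mathcal Q_{ij}$ contains at least $d_i$ of the Gaussians, so its map $\ell$ is affine of rank at least $d_i-1$. Its level sets are lines or points. Theorems 3.2 and 3.1 apply.

(b) The family $\mathcal Q_{ij}$ is empty, or its map $\ell$ has rank at most $d_i-2$ everywhere. It is flexible by Theorem 3.2, and Corollary B.4(b) applies.

(c) **Uniform bounds.** The sets $c(i)\setminus c(j)$ and $c(j)\setminus c(i)$ are disjoint, so $m\ge2d$. The signatures are distinct, so $2^m\ge n$.

For independent uniformly random signatures, $|c(i)\setminus c(j)|$ is binomial with parameters $m$ and $1/4$. By Chernoff's bound, it is below $m/8$ with probability at most $e^{-m/32}$. If $m\ge\max\{8d,64\ln n\}$, a union bound over the $n(n-1)$ ordered pairs shows that (2) holds with positive probability.

**Fixed dimension.** Let $N(m)$ be the largest number of subsets of $[m]$ satisfying (2) with all $d_i=d$. It suffices to show that $N(m)=\Theta_d(2^m/m^{d-1/2})$, since taking logarithms then gives the formula.

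For the upper bound, delete $d-1$ elements from each signature in all possible ways. By (2), the resulting sets are distinct and none contains another. Sperner's theorem gives

$$\sum_i\binom{|c(i)|}{d-1}\le\binom m{\lfloor m/2\rfloor}.$$

At most $2^me^{-m/8}$ subsets have size below $m/4$. Every other signature contributes $\Omega_d(m^{d-1})$ to the sum. The upper bound follows.

For the lower bound we use Graham and Sloane (1980). For any prime power $p\ge m$, there is a binary code of length $m$, constant weight $w$ and minimum distance at least $2d$ with at least $\binom mw/p^{d-1}$ words. Such a code satisfies (2). Take $w=\lfloor m/2\rfloor$ and $p\le2m$.

To make the targets distinct, draw $m$ independent uniform words of weight $w$. With probability tending to one, they have pairwise distances at least $2d$, and no two positions agree in all of them. Indeed, the two failure probabilities are at most $m^2(m+1)^{2d}/\binom mw$ and $m^22^{-m}$.

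Add these words to the code, after deleting the at most $m(m+1)^{2d}$ codewords at distance less than $2d$ from them. The size remains $\Omega_d(2^m/m^{d-1/2})$. For large $n$ we have $n\ge m$, and any $n$ codewords that include the added ones give distinct targets. ∎

**Proof of Theorem 3.4.** (a) Suppose no leak enters $B$. By Proposition B.3 and Corollary B.4(a), in any consistent model the recursion defining $z_B'$ involves only nodes of $B$. So $z_B'$ is a triangular diffeomorphic function of $z_B$.

Suppose instead that $j\rightsquigarrow i$ with $i\in B$ and $j\notin B$. Take the twist of Corollary B.4(b), and assume $z'_{B'}=h(z_B)$ for a diffeomorphism $h$. Since $z_k'=z_k$ for $k\neq i$, we have $B'\subseteq B$. Comparing dimensions gives $B'=B$. But $z_i'$ depends on $z_j$, a contradiction.

(b) By (a), a partition is identifiable exactly when no leak joins two of its blocks. For the blocks of such a partition, $z_B'=h_B(z_B)$ and $\varepsilon_B'=\varepsilon_B$. The mechanism of block $B$ is obtained by inverting $z\mapsto\varepsilon_B$ in the argument $z_B$. The quotient has an edge $A\to B$ exactly when this map depends on $z_A$. Both are therefore identified.

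(c) If $\theta'$ satisfies (1), the law in (6) is constant for every $a\in c(i)$. The proof of Corollary B.4(a) then applies to $\mathcal Q_i$. Conversely, if the path in Corollary B.4(b) preserves all of $\mathcal Q_i$, the twist leaves every $q_a$ unchanged, so the new model satisfies (1). The proofs of (a) and (b) are otherwise the same. ∎

**Proof of Theorem 3.5.** All edges are visible, so a consistent $\theta'$ is a twist. By (5),

$$r_{ia}\big(\cdot\mid z_{\mathrm{pa}(i)}(w)\big)=\big(f_i'(w,\cdot)^{-1}\big)_*\,\tau_i(w)_*\,q_{ia}.$$

Let $j<i$ with $j\notin\mathrm{pa}'(i)$, and choose $a\in c(i)\setminus c(j)$. By (4), the right side does not depend on $w_j$. Differentiating the left side and using responsiveness gives $\partial z_{\mathrm{pa}(i)}/\partial z_j'=0$ on a dense set, hence everywhere. For $j\ge i$ this derivative vanishes by triangularity. Therefore

$$z_{\mathrm{pa}(i)}\text{ is a function of }z'_{\mathrm{pa}'(i)}.\tag{7}$$

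Each diagonal block $\partial z_j/\partial z_j'$ is invertible, so (7) gives $\mathrm{pa}(i)\subseteq\mathrm{pa}'(i)$. The consistent models with the fewest edges are thus exactly those with $\mathcal G'=\mathcal G$.

In such a model, suppose $z_i$ depends on $z_j'$ with $j\ne i$. Corollary B.4(a) gives $j\rightsquigarrow i$. In the equation $z_i=f_i(z_{\mathrm{pa}(i)},\varepsilon_i)$, the first argument is a function of $z'_{\mathrm{pa}(i)}$ by (7), and the second is a function of $(z_i',z'_{\mathrm{pa}(i)})$. So $j$ is a parent of $i$. Applying (7) to any child of $i$ shows that $j$ is a parent of that child too. Hence, if no leak of this kind enters $B$, then $z_B$ is a triangular diffeomorphic function of $z_B'$.

Conversely, for a leak of this kind, the twist of Corollary B.4(b) changes only the mechanisms of $i$ and its children. All of them already have $j$ as a parent, so no edge is added. The rest follows as in Theorem 3.4. ∎

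### B.4 GENERICITY

**Lemma B.5.** *Fix the parent sets and the replacement laws. Consider all smooth mechanisms that are diffeomorphisms in the noise, with the topology of locally uniform convergence of the mechanisms, their inverses in the noise, and all derivatives. The responsive ones contain a dense countable intersection of open sets.*

*Proof.* Pairs consisting of a mechanism and its inverse form a closed subset of a Fréchet space, so Baire's theorem applies. It suffices to show that linear independence is open and dense for fixed $i$, $a$ and a fixed rational parent value $w^0\in\mathbb R^p$.

It is open because it is witnessed by a nonzero determinant of values at $p$ points.

For density, put $r=r_{ia}(\cdot\mid w^0)$. Choose vector fields $\xi_1,\dots,\xi_p$ with disjoint compact supports such that $\gamma_k=\operatorname{div}(r\xi_k)$ is nonzero at some point $y_k$. Precompose $f_i(w,\cdot)$ with the flows of the $\xi_k$ for times $t(w_k-w_k^0)$. This adds $t\gamma_k$ to the $k$-th partial derivative of $r_{ia}$ at $w^0$.

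The determinant of these derivatives at $y_1,\dots,y_p$ is a polynomial in $t$ with leading coefficient $\prod_k\gamma_k(y_k)\ne0$. It is therefore nonzero for all small $t\ne0$, and the perturbed mechanisms converge to $f_i$ as $t\to0$. ∎
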